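\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A Short Proof of the ODE Method on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short proof is given of Shah's theorem that a stochastic approximation (SA) scheme, kept on a Riemannian manifold by a retraction, asymptotically tracks its mean ODE. The iterates are pulled back along the flow and tested against a bump function. One Taylor expansion and the first Borel--Cantelli lemma then give the result. The proof has no chart construction, embedding, curvature estimate or Gronwall argument, and it uses no martingale convergence theorem.
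\end{abstract}

\section{Introduction}

A zero of a map $h:\mathbb{R}^d\to\mathbb{R}^d$ that is observed with noise can be sought with the recursion of Robbins and Monro \cite{RM},
\[
x_{n+1}=x_n+a_n\big(h(x_n)+M_{n+1}\big),
\]
in which $\{a_n\}$ are small step-sizes and $\{M_n\}$ is a martingale difference sequence. The ODE method (\cite{Ben99}, \cite{Borkar}, \cite{Ljung}) rests on the fact that, on late time windows of fixed length, the iterates follow solutions of $\dot x=h(x)$. On Riemannian manifolds, gradient schemes were analyzed by Bonnabel \cite{Bonn}. The tracking property for a general smooth vector field and a general retraction is the main theorem of Shah (Theorem 7, \cite{Shah}), and it is the subject of this note.

The proofs known to us transfer the Euclidean argument to the manifold. That argument adds up the noise vectors, controls the sum by martingale theory, and applies Gronwall's inequality. On a manifold the noise vectors lie in different tangent spaces, so they must first be brought into a common one. In \cite{Shah} this is done with a cover by geodesic balls, after which short time intervals are patched together. Karimi, Hsieh, Mertikopoulos and Krause \cite{KHMK}, who question some steps of \cite{Shah}, use Fermi coordinates, parallel frames, curvature estimates and a hypothesis on conjugate points. A variant for bounded noise appears in \cite{HKKM}. One can also embed the manifold in a Euclidean space and extend the vector field, as \cite{HKKM} does in its analysis of saddle points. One must then bound the second order offsets and still carry out the whole Euclidean argument.

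The contribution of this note is a proof that never adds vectors based at different points. Fix a time window, and move each iterate back along the flow to the start of the window. This cancels the drift to first order. A bump function which detects whether the resulting point has moved therefore gains only $O(a_k^2)$ in expectation at step $k$. Hence the probability of a deviation is at most a constant times the sum of $a_k^2$ over the window, and these bounds are summable.

The ingredients have precedents. Pulling back by the flow is nonlinear variation of constants, which Thoppe and Borkar \cite{TB} apply to Euclidean SA in the form of Alekseev's formula. Telescoping a test function composed with the flow is standard in weak error analysis \cite{TT}. The closest instance is due to Gess, Kassing and Rana (Section 3, \cite{GKR}), who bound in this way the weak error of Riemannian stochastic gradient descent with a retraction and a constant step-size. Our stopping argument is the usual one for stochastic Lyapunov functions \cite{Kushner}, and the summation over windows is as in (Section 4, \cite{Ben99}). What we have not seen elsewhere is that, with a two-point bump function as the test function, the weak error computation already gives the almost sure theorem.

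Section 2 states and proves the theorem and deduces convergence to chain transitive sets. Section 3 comments on the scope of the method. The projected schemes in Section 3 of \cite{Shah} are a separate topic and are not considered.

We end this section with notation. Let $\M$ be a connected, second countable, smooth Riemannian manifold with tangent spaces $\T_x\M$, tangent bundle $\T\M$, norm $\|\cdot\|$ and distance $d(\cdot,\cdot)$. The proof uses three textbook facts, valid on every smooth manifold (Appendix A and Chapters 2 and 9, \cite{Lee}):
\begin{enumerate}[label=(\alph*)]
\item There are compact sets $K_1\subset K_2\subset\cdots$ such that every compact set lies in one of them.
\item Given two disjoint closed sets, some smooth function with values in $[0,1]$ equals $0$ on the first and $1$ on the second. In particular, given a compact set, some compactly supported smooth function equals $1$ on a neighborhood of it.
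\item A compactly supported smooth vector field has a flow $\Phi_t(x)$ that is defined and smooth for all $t\in\mathbb{R}$ and all $x$, with $\Phi_0=\mathrm{id}$ and $\Phi_t\circ\Phi_s=\Phi_{t+s}$.
\end{enumerate}

\section{Stochastic Approximation on Manifolds}

We work in the setting of \cite{Shah}, where a retraction takes the place of addition.

\begin{defn}\label{defret}
A \emph{retraction} is a smooth map $\R:\T\M\to\M$ whose restriction $\R_x$ to each tangent space $\T_x\M$ satisfies $\R_x(0)=x$ and $D\R_x(0)=\mathrm{id}_{\T_x\M}$.
\end{defn}

Given a vector field $H$ and noise vectors $M_{k+1}\in\T_{x_k}\M$, the scheme is
\begin{equation}\label{ret}
x_{k+1}=\R_{x_k}\big(a_k\{H(x_k)+M_{k+1}\}\big),
\end{equation}
and its mean ODE is
\begin{equation}\label{ode}
\dot x=H(x).
\end{equation}
The assumptions, labeled as in \cite{Shah}, are these:
\begin{enumerate}[leftmargin=3.2em]
\item[(A1)] $H$ is smooth.
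\item[(A2)] The numbers $a_k>0$ satisfy $\sum_k a_k=\infty$ and $\sum_k a_k^2<\infty$.
\item[(A3)] With $\F_k\doteq\sigma(x_0,M_1,\dots,M_k)$, almost surely
\[
\EE[M_{k+1}\,|\,\F_k]=0\ \text{ for all }k,\qquad \sup_k\EE\big[\|M_{k+1}\|^2\,|\,\F_k\big]<\infty .
\]
\item[(A4)] Almost surely, $\{x_k\}$ is contained in a compact subset of $\M$.
\end{enumerate}

\begin{rem}
Both the supremum in (A3) and the compact set in (A4) may depend on the sample point. In \cite{Shah} there is a further assumption (A0), a positive lower bound on the injectivity radius, and solutions of (\ref{ode}) are taken to exist for all time. We need neither.
\end{rem}

\subsection{Convergence Analysis}

Put $t_k=a_0+\dots+a_{k-1}$, with $t_0=0$. Let $x(\cdot)$ be any interpolation with $x(t_k)=x_k$ such that, for all large $k$,
\begin{equation}\label{interp}
d(x(t),x_k)\le d(x_{k+1},x_k),\qquad t\in[t_k,t_{k+1}).
\end{equation}
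This includes the geodesic interpolation of \cite{Shah}.\footnote{The geodesics are understood to be minimizing. These exist under (A0), which implies that $\M$ is complete. Arbitrary geodesics cannot be allowed: on a circle, a constant sequence could then be interpolated by full turns.} Write $x^s(\cdot)$ for the maximal solution of (\ref{ode}) with $x^s(s)=x(s)$.

\begin{thm}\label{main}
Assume (A1)--(A4) and let $T>0$. Almost surely, $x^s(\cdot)$ is defined on $[s,s+T]$ for all large $s$, and
\[
\lim_{s\to\infty}\ \sup_{t\in[s,s+T]}d\big(x(t),x^s(t)\big)=0 .
\]
\end{thm}

\begin{proof}
Fix an integer $B\ge1$, let $K=K_B$ be as in (a), and define the events
\[
E_k\doteq\big\{x_i\in K\text{ and }\EE[\|M_{i+1}\|^2\,|\,\F_i]\le B\text{ for all }i\le k\big\}\in\F_k,
\qquad E\doteq\bigcap_k E_k .
\]
By (A3) and (A4), almost every sample point belongs to $E$ for some $B$. So it suffices to prove the assertion a.s.\ on $E$.

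Let $\Phi$ be the flow of $\chi H$, where $\chi$ is smooth, compactly supported and equal to $1$ on a neighborhood of $K$. Every $\Phi_\tau$ is the identity off the support of $\chi$. Thus, with $L\doteq T+2$, the differential of $\Phi$ is bounded on $[0,L]\times\M$, and for some constant $\Lambda$,
\begin{equation}\label{lip}
d\big(\Phi_\tau(p),\Phi_{\tau'}(q)\big)\le\Lambda\big(|\tau-\tau'|+d(p,q)\big),
\qquad \tau,\tau'\in[0,L],\quad p,q\in\M .
\end{equation}
For integers $j$ consider the windows $I_j\doteq\{k: j\le t_k\le j+L\}$. By (A2) they are finite, and nonempty for large $j$. We consider only such $j$, and write $n=n(j)$ for the first index in $I_j$.

\medskip
\noindent\textit{Claim:} Almost surely on $E$,
\[
\Delta_j\doteq\max_{k\in I_j}\,d\big(x_n,\Phi_{t_n-t_k}(x_k)\big)\to0\qquad\text{as }j\to\infty .
\]

\noindent\textit{Proof of the claim.} Fix $\epsilon>0$. By (b) there is a smooth $\rho:\M\times\M\to[0,1]$ with $\rho(p,p)=0$ for all $p$, and $\rho(p,q)=1$ whenever $d(p,q)\ge\epsilon$. For $p,x\in K$ and $\tau\in[0,L]$, define a function on the vector space $\mathbb{R}\times\T_x\M$ by
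\[
F(a,v)\doteq\rho\big(p,\Phi_{-\tau-a}(\R_x(v))\big).
\]
By Definition \ref{defret}, the map $(a,v)\mapsto\Phi_{-a}(\R_x(v))$ sends the origin to $x$, and its differential there is $(a,v)\mapsto v-aH(x)$. Hence $DF(0,0)[a,v]=\ell(v-aH(x))$, where $\ell$ is the differential of $\rho(p,\Phi_{-\tau}(\cdot))$ at $x$. There is a constant $C$, independent of $p,x,\tau$, such that for all $(a,v)$,
\begin{equation}\label{taylor}
F(a,v)-F(0,0)-\ell\big(v-aH(x)\big)\le Cr^2,\qquad r\doteq\big(a^2+\|v\|^2\big)^{1/2}.
\end{equation}
Indeed, $F$ is jointly smooth in $p$, $\tau$, $a$ and $(x,v)\in\T\M$, and for $r\le1$ these range over a compact set. The first two derivatives of $F$ are therefore uniformly bounded for $r\le 1$, and there (\ref{taylor}) is Taylor's formula. For $r>1$ the left side is at most $1+\|DF(0,0)\|\,r\le(1+\|DF(0,0)\|)\,r^2$, because $0\le F\le1$.

Now fix $j$ and set
\[
V_k\doteq\rho\big(x_n,\Phi_{t_n-t_k}(x_k)\big),\qquad k\ge n,
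\]
so that $V_n=0$. For $k\in I_j$, on the event $E_k$, apply (\ref{taylor}) with $p=x_n$, $x=x_k$, $\tau=t_k-t_n$, $a=a_k$ and $v=a_k(H(x_k)+M_{k+1})$. This gives
\[
V_{k+1}-V_k\le a_k\,\ell(M_{k+1})+Ca_k^2\big(1+\|H(x_k)+M_{k+1}\|^2\big).
\]
The linear form $\ell$ is $\F_k$-measurable and, by compactness, uniformly bounded. So (A3) yields, with $C'\doteq C(1+\max_K\|H\|^2+B)$,
\begin{equation}\label{drift}
\EE[V_{k+1}-V_k\,|\,\F_k]\le C'a_k^2\qquad\text{on }E_k .
\end{equation}
Let $\nu$ be the first $k\in I_j$ at which $V_k=1$ or $E_k$ fails, and let $\nu=\max I_j$ if there is none. For $k\in I_j$, the event $\{\nu>k\}$ belongs to $\F_k$ and is contained in $E_k$. Also, $V_\nu=1$ on $E\cap\{\Delta_j\ge\epsilon\}$. Therefore
\begin{equation}\label{window}
\PP\big(E\cap\{\Delta_j\ge\epsilon\}\big)\le\EE[V_\nu]
=\sum_{k\in I_j}\EE\big[\mathbf 1_{\{\nu>k\}}(V_{k+1}-V_k)\big]\le C'\sum_{k\in I_j}a_k^2 .
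\end{equation}
Each $k$ lies in at most $L+1$ windows, so the right side is summable in $j$ by (A2). The Borel--Cantelli lemma, applied for $\epsilon=1,\frac12,\frac13,\dots$, proves the claim.

\medskip
Fix a sample point in $E$ at which $\Delta_j\to0$. If $m\le k$ both lie in $I_j$, the points $\Phi_{t_n-t_k}(x_k)$ and $\Phi_{t_n-t_m}(x_m)$ are at most $2\Delta_j$ apart. Applying $\Phi_{t_k-t_n}$ to both and using (\ref{lip}), we get
\begin{equation}\label{grid}
d\big(x_k,\Phi_{t_k-t_m}(x_m)\big)\le2\Lambda\Delta_j .
\end{equation}
For large $m$ we have $a_m\le1$, so we may take $j=\lfloor t_m\rfloor$ and $k=m+1$. This gives
\begin{equation}\label{step}
d(x_{m+1},x_m)\le2\Lambda\Delta_{\lfloor t_m\rfloor}+\Lambda a_m\to0 .
\end{equation}
Finally, let $s$ be large and $t\in[s,s+T]$, say $s\in[t_m,t_{m+1})$ and $t\in[t_k,t_{k+1})$. Then $m\le k$, and both lie in $I_j$ for $j=\lfloor t_m\rfloor$, since $t_k<t_m+1+T<j+L$. By (\ref{grid}) and (\ref{lip}),
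\[
d\big(x_k,\Phi_{t-s}(x(s))\big)\le2\Lambda\Delta_j+\Lambda\big(a_k+a_m+d(x_m,x(s))\big).
\]
By (\ref{interp}) and (\ref{step}), this bound and $d(x(t),x_k)$ both tend to $0$ as $s\to\infty$, uniformly in $t$. Hence
\begin{equation}\label{apt}
\lim_{s\to\infty}\ \sup_{t\in[s,s+T]}d\big(x(t),\Phi_{t-s}(x(s))\big)=0 .
\end{equation}
Since $x_k\in K$, the same bound shows that for large $s$ the curve $\Phi_{t-s}(x(s))$, $t\in[s,s+T]$, stays in the neighborhood of $K$ where $\chi=1$. It thus solves (\ref{ode}) and equals $x^s(t)$.
\end{proof}

In \cite{Shah} the theorem is used to describe the limit points of the scheme (Theorem 10 there). That step is Bena\"im's limit set theorem (\cite{Ben96}, \cite{Ben99}). We include the standard argument to keep the account self-contained.

\begin{defn}
A set $A$ is \emph{invariant} for (\ref{ode}) if the solution through each of its points exists and lies in $A$ for all real times. It is moreover \emph{internally chain transitive} if for all $p,q\in A$ and $\epsilon,T>0$ there are points $p_0=p,p_1,\dots,p_N=q$ in $A$, with $N\ge1$, such that for each $i<N$ the solution started at $p_i$ is within distance $\epsilon$ of $p_{i+1}$ at some time $\tau_i\ge T$.
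\end{defn}

\begin{thm}\label{ict}
Under (A1)--(A4), almost surely the set $A$ of limit points of $\{x_k\}$ is nonempty, compact, invariant and internally chain transitive for (\ref{ode}), and $d(x_k,A)\to0$.
\end{thm}

\begin{proof}
Keep the notation above, and fix a sample point in $E$ at which (\ref{step}) holds and (\ref{apt}) holds for all integers $T\ge1$, hence for all $T>0$. As $K$ is compact, $A\subset K$ is nonempty and compact, and $d(x_k,A)\to0$. By (\ref{interp}) and (\ref{step}), also $d(x(t),A)\to0$.

Let $p\in A$ and $\tau>0$, and take $s_i\to\infty$ with $x(s_i)\to p$. By (\ref{apt}), $x(s_i+\tau)\to\Phi_\tau(p)$, so $\Phi_\tau(p)\in A$. A subsequence of $x(s_i-\tau)$ converges to some $q\in A$, and (\ref{apt}) gives $\Phi_\tau(q)=p$, so $\Phi_{-\tau}(p)\in A$. Since $\chi=1$ on $A$, the set $A$ is invariant for (\ref{ode}).

Let $p,q\in A$ and $\delta,T>0$, and let $\Lambda$ satisfy (\ref{lip}) with $L=2T$. Choose a large $s$, and $s'\ge s+T$, with $d(x(s),p)<\delta$ and $d(x(s'),q)<\delta$. Divide $[s,s']$ into $N$ intervals of equal length $\tau\in[T,2T]$. Since $s$ is large, there are points $p_i\in A$ with $d(p_i,x(s+i\tau))<\delta$, where $p_0=p$ and $p_N=q$. For $s$ large enough, (\ref{lip}) and (\ref{apt}) give $d(\Phi_\tau(p_i),p_{i+1})<(\Lambda+2)\delta$ for all $i<N$. Take $\delta=\epsilon/(\Lambda+2)$.
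\end{proof}

In the following example the pull-back is explicit.

\medskip
\noindent\textbf{Example} \textit{(Leading eigenvector)}: Let $z_1,z_2,\dots$ be bounded i.i.d.\ vectors in $\mathbb{R}^d$ with $S=\EE[z_1z_1^{\top}]$. On the unit sphere take $\R_x(v)=(x+v)/\|x+v\|$ and the noisy field $(I-x_kx_k^{\top})z_{k+1}z_{k+1}^{\top}x_k$, a form of Oja's algorithm (compare Example 3, \cite{Shah}). The mean field is $H(x)=(I-xx^{\top})Sx$, with flow $\Phi_t(x)=e^{tS}x/\|e^{tS}x\|$. The claim says that the direction of $e^{-(t_k-t_n)S}x_k$ is almost constant on every late window.

\section{Conclusions}

We close with two comments on the scope of the argument.

\begin{enumerate}[label=(\roman*)]
\item \textit{Bias and growing variance}: Assumption (A3) can be weakened to $\sum_k\beta_k<\infty$ a.s., where
\[
\beta_k\doteq a_k\big\|\EE[M_{k+1}\,|\,\F_k]\big\|+a_k^2\big(1+\EE[\|M_{k+1}\|^2\,|\,\F_k]\big)
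\]
and $\{\F_k\}$ is any filtration to which $\{x_k\}$ is adapted. To see this, replace the variance bound in $E_k$ by $\beta_0+\dots+\beta_k\le B$. Then (\ref{drift}) holds with $C''\beta_k$ on the right, for some constant $C''$. Since $\sum_k\mathbf 1_{E_k}\beta_k\le B$, the probabilities in (\ref{window}) sum to at most $C''(L+1)B$, and the rest of the proof is unchanged.

Moreover $\EE\sum_k\mathbf 1_{E_k}a_k^2\|M_{k+1}\|^2\le B$, so the steps $a_k(H(x_k)+M_{k+1})$ tend to $0$ a.s. When $\R=\exp$, the geodesic segments they generate are therefore eventually minimizing, and satisfy (\ref{interp}). For smooth vector fields this gives Theorem 2 of \cite{KHMK} without its hypotheses on curvature and conjugate points.

\item \textit{Regularity}: The only stability theory of ODEs that we use is the smoothness of the flow, which \cite{Shah} also takes as known (Definition 4 there). The estimate (\ref{taylor}) uses two derivatives of the flow. Assumption (A1) provides them, but the proof as written does not cover the merely Lipschitz fields allowed in \cite{Borkar} and \cite{KHMK}.
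\end{enumerate}

\begin{thebibliography}{99}

\bibitem{Ben96} M. Bena\"im, A dynamical system approach to stochastic approximations, \emph{SIAM J. Control Optim.} 34 (1996), 437--472.

\bibitem{Ben99} M. Bena\"im, Dynamics of stochastic approximation algorithms, in \emph{S\'eminaire de Probabilit\'es XXXIII}, Lecture Notes in Math. 1709, Springer, 1999, 1--68.

\bibitem{Bonn} S. Bonnabel, Stochastic gradient descent on Riemannian manifolds, \emph{IEEE Trans. Automat. Control} 58 (2013), 2217--2229.

\bibitem{Borkar} V. S. Borkar, \emph{Stochastic Approximation: A Dynamical Systems Viewpoint}, Hindustan Book Agency and Cambridge University Press, 2008.

\bibitem{GKR} B. Gess, S. Kassing and N. Rana, Stochastic modified flows for Riemannian stochastic gradient descent, arXiv:2402.03467.

\bibitem{HKKM} Y.-P. Hsieh, M. R. Karimi, A. Krause and P. Mertikopoulos, Riemannian stochastic optimization methods avoid strict saddle points, \emph{Advances in Neural Information Processing Systems} 36 (2023); arXiv:2311.02374.

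\bibitem{KHMK} M. R. Karimi, Y.-P. Hsieh, P. Mertikopoulos and A. Krause, Riemannian stochastic approximation algorithms, arXiv:2206.06795. Extended abstract: The dynamics of Riemannian Robbins--Monro algorithms, COLT 2022.

\bibitem{Kushner} H. J. Kushner, \emph{Stochastic Stability and Control}, Academic Press, 1967.

\bibitem{Lee} J. M. Lee, \emph{Introduction to Smooth Manifolds}, 2nd ed., Springer, 2013.

\bibitem{Ljung} L. Ljung, Analysis of recursive stochastic algorithms, \emph{IEEE Trans. Automat. Control} 22 (1977), 551--575.

\bibitem{RM} H. Robbins and S. Monro, A stochastic approximation method, \emph{Ann. Math. Statist.} 22 (1951), 400--407.

\bibitem{Shah} S. M. Shah, Stochastic approximation on Riemannian manifolds, \emph{Appl. Math. Optim.} 83 (2021), 1123--1151; arXiv:1711.10754. Statement numbers refer to the arXiv version.

\bibitem{TT} D. Talay and L. Tubaro, Expansion of the global error for numerical schemes solving stochastic differential equations, \emph{Stochastic Anal. Appl.} 8 (1990), 483--509.

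\bibitem{TB} G. Thoppe and V. S. Borkar, A concentration bound for stochastic approximation via Alekseev's formula, \emph{Stochastic Systems} 9 (2019), 1--26; arXiv:1506.08657.

\end{thebibliography}

\end{document}
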